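# Algorithmic Stability and Accuracy of Unsupervised Feature Selection: An Asymptotically Sharp Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised feature selection keeps $k$ of the input features in order to reconstruct the rest. Such a list should be accurate, and it should survive the deletion of one training sample. We determine, to first order in $k$, how far these goals are compatible on worst-case data. Call a set of $k$ features $\alpha$-approximate if its squared linear reconstruction error is at most $\alpha$ times that of the best $k$ features. For every $1\le\alpha<k/2$, we construct data on which deleting any one of a quarter of the samples forces every $\alpha$-approximate selector to replace **all** of its features. For $k/2\le\alpha\le k$, the least possible worst-case expected number of replacements is $2(k-\alpha)+O(\sqrt k)$. The lower bound holds for deterministic and randomized selectors. The matching selector is randomized and is not claimed to be efficient. We also show that, on a Gaussian model with a rapidly decaying spectrum, with high probability every fixed ranking of the features loses a factor $k/\ln^2K$ at almost all budgets $k\le K$.

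## 1 Introduction

There are two common ways to reduce the dimension of data. Feature extraction, such as principal component analysis (PCA), builds $k$ new variables. Feature selection keeps $k$ of the measured ones, and is preferred when the list of variables is itself the finding, as in biomarker studies. In that use, the stability of the list matters as much as its accuracy.

Wu and Cheng [17] proposed an autoencoder that scores all features and keeps the top $k$. Under three assumptions and for a fixed regularization weight, they bound by $O(1/n)$ the change in its loss when one of $n$ samples is deleted. Their experiments indicate two further properties: the selected features have small linear reconstruction error, and they largely recur across training sets. The natural improvement would be a theorem guaranteeing both a near-optimal list and a stable one. We show that no selector has such a guarantee on all data, and we identify the best compromise.

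Let $\beta^*(k,\alpha)$ be the least worst-case expected number of features that an $\alpha$-approximate selector replaces after one deletion. The paper contains three results.

- **A lower bound.** We construct data on which every accurate set before a deletion is far from every accurate set after it. In particular, $\beta^*(k,\alpha)=k$ for $1\le\alpha<k/2$.
- **A matching selector.** A randomized selector with unrestricted running time shows that the construction is asymptotically optimal. For every fixed $a>0$,
$$
\lim_{k\to\infty}\frac{\beta^*(k,ak)}{k}=
\begin{cases}1,&a\le 1/2,\\ 2(1-a),&1/2\le a\le1,\\ 0,&a\ge1.\end{cases}\tag{1}
$$
- **Instability across budgets.** On a Gaussian model with a rapidly decaying spectrum, with high probability, staying $\alpha$-approximate for $k=1,\dots,K$ requires $\Omega(K/(\alpha\ln K))$ new features per step on average.

Sections 2 and 3 give background and notation. Section 4 describes the two constructions, and Sections 5 and 6 state and discuss the results. All proofs are in the Supplementary Material at the end.

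## 2 Related work

**Algorithmic stability in learning theory.** Uniform stability controls the change of the loss under a deletion [2]. Xu, Caramanis and Mannor [18] showed that supervised algorithms that identify redundant features cannot have nontrivial uniform stability. Their conclusion concerns the loss and involves no accuracy level. We measure the change of the output itself, using the notion of sensitivity from [15, 19]. Fleming and Yoshida [7] proved sensitivity lower bounds for approximating constraint satisfaction and graph problems.

**Stability of selected features.** Nogueira, Sechidis and Brown [10] studied how to measure agreement between selected sets. Sun and Melikechi [14] bounded the agreement attainable across independent data sets under type I error and power requirements. In our setting the two data sets differ in just one sample.

The closest result we know is for feature extraction. Woodruff and Zhou [16] showed that one row update moves the optimal rank-$k$ subspace by $O(1)$, in squared Frobenius distance between projections. For coordinate subspaces, that distance is twice the number of replaced features. Theorem 1 shows that for feature selection it can be forced to its maximum $2k$, even when the error may be almost $k/2$ times optimal. We know of no earlier trade-off between sensitivity and approximation ratio for this problem.

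**Column subset selection.** With a linear decoder, our problem is column subset selection. Volume sampling comes within a factor $k+1$ of PCA in expectation, and a nearly degenerate simplex shows that this factor is tight [6]. Dereziński, Khanna and Mahoney [5] extended that lower bound to a sequence of budgets. These examples separate the best subset from PCA, whereas ours separate stable subsets from the best subset. Grigori and Xue [8] analyze incremental selection. For classification, it is classical that optimal subsets need not be nested [3].

Our construction starts from the simplex of [6], and its use of polynomial evaluations resembles secret sharing [12]. Our upper bound uses the stochastic domination theory of Borcea, Brändén and Liggett [1], which extends work of Lyons [9].

## 3 Notations and preliminary

The rows of $X\in\mathbb R^{n\times m}$ are samples, its columns are features, and $m>k$. Deleting row $j$ gives $X^{\setminus j}$, and $X_T$ consists of the columns in $T$. Put
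$$
\operatorname{err}_X(T)=\min_B\|X-X_TB\|_F^2,\qquad \operatorname{OPT}_k(X)=\min_{|T|=k}\operatorname{err}_X(T).
$$
Both depend only on $X^\top X$. A $k$-set $T$ is *$\alpha$-approximate* if $\operatorname{err}_X(T)\le\alpha\operatorname{OPT}_k(X)$. On sets of equal size we use the metric $d(T,T')=|T\setminus T'|$.

**Definition 1 (Sensitivity).** A selector $A$ maps each $X$ to a possibly random $k$-set. It is $\alpha$-approximate if all its possible outputs are. Its sensitivity is
$$
\beta(A)=\sup_{X,j}\ \min\ \mathbb E\,d\big(A(X),A(X^{\setminus j})\big),
$$
where the minimum is over couplings of the two outputs. We write $\beta^*(k,\alpha)$ for the infimum of $\beta(A)$ over $\alpha$-approximate selectors.

For laws on subsets, $\mu\preceq\nu$ means that every increasing function has at least as large a mean under $\nu$ as under $\mu$. Equivalently, there is a coupling in which the first set is contained in the second [13].

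## 4 Method

**Revisit of volume sampling.** For $r\le\operatorname{rank}Y$, let $\mu_r^Y$ be the law on $r$-sets of columns with $\mu^Y_r(J)\propto\det(Y_J^\top Y_J)$. It is a determinantal measure conditioned on its size. We use three published facts.

- **(F1)** $\mathbb E_{J\sim\mu_r^Y}\operatorname{err}_Y(J)$ is at most $r+1$ times the best rank-$r$ squared Frobenius error, and hence at most $(r+1)\operatorname{OPT}_r(Y)$ [6, Theorem 1.3].
- **(F2)** Under $\mu_r^Y$, increasing functions of disjoint sets of coordinates have nonpositive covariance [1, Proposition 3.5, Corollary 4.18, Theorem 4.9].
- **(F3)** If $r<\operatorname{rank}Y$, then $\mu_r^Y\preceq\mu_{r+1}^Y$ [1, Theorem 4.19].

**The hard data set.** The data contain $k+1$ *core* features and several families of very small *probe* features. A complete family reconstructs the core much better than any $k$ core features do. However, its first $b$ members, whichever ones are chosen, only imitate $b$ prescribed core features. Deleting a sample changes both the useful family and the core features that it displaces.

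Fix $1\le\alpha<k$ and set
$$
q=\lfloor\alpha\rfloor+1,\qquad b=k+1-q,\qquad D=\{1,\dots,b\}.
$$
Choose a $b$-set $D_0\subseteq\{0,\dots,k\}$ with $|D_0\cup D|=\min\{2b,k+1\}$.

Features are vectors in $\mathbb R^{2k+2}$. Call the first $k+2$ standard basis vectors $e_1,\dots,e_k,u,v$, and let $\mathcal N$ be the span of the last $k$. For a small $\eta>0$, the core features, indexed by $0,\dots,k$, are
$$
a_i=e_i+\eta u\quad(1\le i\le k),\qquad a_0=-\sum_{i=1}^ke_i-(k-1)\eta u+\eta^3v .
$$
For each $l\in\{0,\dots,b\}$, define a list $\hat w_{l,1},\dots,\hat w_{l,k}$.

- For $l=0$, list first the $a_i$ with $i\in D_0$. Then list $a_i-(\eta u+\eta^3v)/q$ for all but one of the $q$ indices $i\notin D_0$.
- For $l\in D$, list first $\eta u$, and next the $a_i$ with $i\in D\setminus\{l\}$. Then list $a_i-\eta^3v/q$ for all but one of the $q$ indices $i\notin D$.

Choose unit vectors $h_{l,t}\in\mathcal N$, any $k$ of which are linearly independent. With $\zeta_0=\eta^2$ and $\zeta_l=\eta^4$ for $l\in D$, put
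$$
w_{l,t}=\hat w_{l,t}+\zeta_lh_{l,t},\qquad p_l(x)=\sum_{t=1}^kx^{t-1}w_{l,t}.
$$
The family $P_l$ consists of the $k$ features $\xi p_l(\varepsilon),\xi p_l(2\varepsilon),\dots,\xi p_l(k\varepsilon)$. The columns of $X$ are the core features and $P_0,\dots,P_b$. The positive parameters $\eta,\varepsilon,\xi$ are chosen small, in that order.

**The anchored selector.** Fix an integer $0\le r\le k$ and a ratio $\alpha>r+1$. For $X$ of full column rank, proceed as follows, breaking ties lexicographically.

1. Find an optimal $k$-set $O$, and let $R$ consist of its $k-r$ smallest indices.
2. Project the other columns onto the orthogonal complement of the span of $X_R$, obtaining $Y$. Draw $J\sim\mu_r^Y$.
3. Output the $\alpha$-approximate set nearest to $R\cup J$ in the metric $d$.

To handle all inputs uniformly, append the rows of $\sqrt\tau I_m$ to $X$, run these steps, and take the limit of the output law as $\tau\downarrow0$. Supplement B shows that the limit exists.

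## 5 Algorithmic stability and accuracy

**Lower bound.** The first theorem is a property of the data, so it applies to every algorithm.

**Theorem 1 (Forced replacement).** *Let $1\le\alpha<k$, $b=k-\lfloor\alpha\rfloor$ and $n\ge2k+2$. There is a matrix $X$ with $n$ rows in the unit ball and at most $k^2+k+1$ columns with the following property. For every $j\in\{1,\dots,b\}$, every $\alpha$-approximate set $T$ for $X$, and every $\alpha$-approximate set $T'$ for $X^{\setminus j}$,*
$$
d(T,T')\ge\min\{k,\,2b-1\}.
$$
*In particular, $T\cap T'=\varnothing$ if $\alpha<k/2$.*

Consider the selector of [17], with any regularization weight and any training procedure. For $\alpha<k/2$, either it fails to be $\alpha$-approximate on one of these two inputs, or its two lists have no feature in common. This is consistent with the conditional bound on the loss in [17]. It rules out extending that bound to the selected set on all data while keeping such an accuracy guarantee.

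**Upper bound.** Once $\alpha$ exceeds $k/2$, each further unit of ratio lowers the bound in Theorem 1 by two features. This rate is attained.

**Theorem 2 (Matching selector).** *For every integer $0\le r\le k$ and every $\alpha>r+1$, the anchored selector is $\alpha$-approximate and has sensitivity at most*
$$
2(k-r)+1+\frac{2(r+1)}{\alpha-r-1}.
$$
*Together with Theorem 1, this gives, for $1\le\alpha\le k$,*
$$
\min\{k,\,2(k-\lfloor\alpha\rfloor)-1\}\ \le\ \beta^*(k,\alpha)\ \le\ \min\{k,\,2(k-\alpha)+4\sqrt\alpha+3\}.\tag{2}
$$

Since $\beta^*$ is nonincreasing in $\alpha$, the limit (1) follows. The accuracy in Theorem 2 holds for every output, although volume sampling is accurate only on average. The bridge is Lemma 5: for $\theta>1$, a volume sample is on average at most $1/(\theta-1)$ swaps from a set whose error is at most $\theta$ times the mean.

**Changing the budget.** A global score vector ranks the features, so it proposes a set for every $k$ at once. The next result covers rankings and all other sequences of sets, on data whose features are independent and identically distributed.

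**Theorem 3 (Instability across budgets).** *Let $m=K^5$ and $\eta=K^{-5}$. Let $X=\operatorname{Diag}(\eta,\eta^2,\dots,\eta^{K+1})\,G$, where $G$ is a $(K+1)\times m$ standard Gaussian matrix. With probability $1-o(1)$ as $K\to\infty$, every sequence $T_0,\dots,T_K$ with $|T_k|=k$ satisfies*
$$
\sum_{k=1}^K k\,\frac{\operatorname{OPT}_k(X)}{\operatorname{err}_X(T_k)}\le320\,M\ln K,\qquad\text{where } M=\sum_{k=1}^K|T_k\setminus T_{k-1}|.
$$

If every $T_k$ is $\alpha$-approximate, then $M/K\ge K/(640\,\alpha\ln K)$. A ranking has $M=K$. Its top $k$ features therefore have error greater than $(k/\ln^2K)\operatorname{OPT}_k(X)$ for all but at most $320K/\ln K$ budgets. On these data a scorer must be refitted as $k$ changes if it is to remain near-optimal.

## 6 Discussion

**Effect of $n$.** The bound in Theorem 1 does not decay with $n$. If $\alpha<k/2$, then $b\ge(k+1)/2$, so deleting a uniformly random sample replaces at least $k(k+1)/(2n)$ features in expectation. For $n=2k+2$, at least a quarter of the deletions replace every feature.

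**Accuracy in expectation.** Suppose $k\ge3$ and a selector only guarantees $\mathbb E\operatorname{err}\le\alpha\operatorname{OPT}_k$. Apply Theorem 1 with a ratio $\alpha_0\in[1,k/2)$. By Markov's inequality, under any coupling the two outputs are disjoint with probability at least $1-2\alpha/\alpha_0$. Letting $\alpha_0\uparrow k/2$ shows that the sensitivity is at least $k-4\alpha$.

**Scope.** The results concern exactly $k$ features, linear decoders and relative error. The hard matrices are ill conditioned, and their optimal errors are small in absolute terms. They do not exclude stable selection with additive error or with extra features.

**Computational complexity.** Steps 1 and 3 of the anchored selector search over subsets. Its purpose is to show that the lower bound cannot be improved by more than $O(\sqrt k)$ for randomized selectors.

## 7 Conclusions

For linear reconstruction on worst-case data, accuracy within a factor below $k/2$ can force the entire feature list to change after one deletion. Between ratios $k/2$ and $k$, the unavoidable change falls linearly from $k$ to $o(k)$. Two questions remain open: whether the $O(\sqrt k)$ gap in (2) can be removed, and whether deterministic selectors attain the curve (1) for $a>1/2$.

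## References

[1] J. Borcea, P. Brändén, T. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.* 22, 2009.

[2] O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR* 2, 2002.

[3] T. Cover, J. Van Campenhout. On the possible orderings in the measurement selection problem. *IEEE Trans. Syst. Man Cybern.* 7, 1977.

[4] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 2001.

[5] M. Dereziński, R. Khanna, M. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *NeurIPS*, 2020.

[6] A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing* 2, 2006.

[7] N. Fleming, Y. Yoshida. Sensitivity lower bounds for approximation algorithms. arXiv:2411.02744.

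[8] L. Grigori, Z. Xue. Incremental column subset selection via conditional determinantal point processes. arXiv:2609.20556.

[9] R. Lyons. Determinantal probability measures. *Publ. Math. IHÉS* 98, 2003.

[10] S. Nogueira, K. Sechidis, G. Brown. On the stability of feature selection algorithms. *JMLR* 18, 2018.

[11] A. Sankar, D. Spielman, S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.* 28, 2006.

[12] A. Shamir. How to share a secret. *Commun. ACM* 22, 1979.

[13] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 1965.

[14] Q. Sun, O. Melikechi. Reproducibility in feature selection: fundamental limits and how bagging helps. arXiv:2612.31638.

[15] N. Varma, Y. Yoshida. Average sensitivity of graph algorithms. *SODA*, 2021.

[16] D. Woodruff, S. Zhou. Consistent low-rank approximation. arXiv:2603.02148.

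[17] X. Wu, Q. Cheng. Algorithmic stability and generalization of an unsupervised feature selection algorithm. *NeurIPS*, 2021. arXiv:2010.09416.

[18] H. Xu, C. Caramanis, S. Mannor. Sparse algorithms are not stable: a no-free-lunch theorem. *IEEE TPAMI* 34, 2012.

[19] Y. Yoshida, S. Zhou. Sensitivity analysis of the maximum matching problem. *ITCS*, 2021.

# Supplementary Material

## A Proof of Theorem 1

We first take $n=2k+2$ and use the data set of Section 4. Throughout this section, $k$ is fixed, $j\in\{0,\dots,b\}$, and $o(1)$ refers to $\eta\to0$.

Let $\pi_0$ be the identity and $X^{\setminus0}=X$. For $j\ge1$, let $\pi_j$ set the $e_j$ coordinate to zero, which has the same effect on errors as deleting row $j$. Direct calculation gives
$$
\sum_{i=0}^ka_i=\eta u+\eta^3v,\qquad\text{and for }j\ge1:\quad \pi_ja_j=\eta u,\quad\sum_{i\ne j}\pi_ja_i=\eta^3v.\tag{3}
$$
Put $\sigma_0=\eta^2$ and $\sigma_j=\eta^6$ for $j\ge1$, so that $\zeta_j=\eta\sqrt{\sigma_j}$. For a subspace $Z$, define
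$$
E_j(Z)=\sum_{i=0}^k\operatorname{dist}(\pi_ja_i,\pi_jZ)^2 .
$$
Every nonzero $z\perp\pi_jZ$ gives the bound
$$
E_j(Z)\ge\|z\|^{-2}\sum_{i=0}^k\langle z,\pi_ja_i\rangle^2.\tag{4}
$$
Let $Q$ be the orthogonal projection with kernel $\mathcal N$. Define $U_0=\operatorname{span}(e_1,\dots,e_k)$, and for $j\ge1$ let $U_j$ be spanned by $u$ and the $e_i$ with $i\ne j$. Each $U_j$ has dimension $k$.

**Lemma 1.** *For each $j$, the vectors $\pi_ja_0,\dots,\pi_ja_k$ are linearly independent. Moreover, $E_j(Z)\ge(1-o(1))\sigma_j$, uniformly in $Z$, in each of the following cases.*

*(a) $\pi_jQZ$ lies in the span of $k$ of the vectors $\pi_ja_i$.*

*(b) Some nonzero vector of $U_j$ is orthogonal to $\pi_jZ$. This holds whenever $\dim\pi_jQZ<k$.*

*(c) $j\ge1$, $\dim Z\le k$, and $w_{0,1}\in Z$.*

*Proof.* For $0\le i\le k$, put
$$
z_i=u-\eta\sum_{1\le t\le k,\ t\ne i}e_t,\qquad z_i'=v+\eta^3e_i,
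$$
with the convention $e_0=0$. For every $0\le t\le k$,
$$
\langle z_i,\pi_ja_t\rangle=\eta\,\mathbf 1\{t=i\}\quad\text{if }j=0\text{ or }j=i,
$$
$$
\langle z'_i,\pi_ja_t\rangle=\eta^3\,\mathbf 1\{t=i\}\quad\text{if }j\ge1\text{ and }j\ne i.
$$
These identities prove independence. For (a), let $i$ be the omitted index and use the corresponding vector in (4). It is orthogonal to $\mathcal N$ and to $\pi_jQZ$, hence to $\pi_jZ$, and its norm is $1+o(1)$.

For $y\in U_j$, write $\rho(y)^2=\sum_{i=1}^k\langle y,\pi_ja_i\rangle^2$. If $j=0$, then $\rho(y)=\|y\|$. If $j\ge1$ and $y=\sum_{i\ne j}y_ie_i+su$, the inner products are $y_i+\eta s$ and $\eta s$. Hence $|s|\le\rho(y)/\eta$ and $|y_i|\le2\rho(y)$. For small $\eta$, it follows that
$$
\rho(y)^2\ge\eta^2\|y\|^2/2.\tag{5}
$$
In case (b), inequality (4) therefore gives $E_0(Z)\ge1$ if $j=0$, and $E_j(Z)\ge\eta^2/2$ if $j\ge1$. Each bound exceeds the corresponding $\sigma_j$.

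For (c), write $w_{0,1}=a_i+\eta^2h$, where $h=h_{0,1}$. The space $U_j\oplus\mathbb Rh$ has dimension $k+1$, so it contains a unit vector $z=y+sh$ orthogonal to $\pi_jZ$. Orthogonality to $\pi_jw_{0,1}$ gives $\langle y,\pi_ja_i\rangle=-s\eta^2$. Since $\|y\|^2+s^2=1$, inequalities (4) and (5) yield, for small $\eta$,
$$
E_j(Z)\ge\max\{s^2\eta^4,\ \eta^2\|y\|^2/2\}\ge\eta^4/2\ge\sigma_j.\qquad\square
$$

For a $k$-set $T$ of features, let $s_l=|T\cap P_l|$. Let $Z(T)$ be the span of the following $k$ *generators*: the core features in $T$, and the vectors $w_{l,t}$ with $0\le l\le b$ and $t\le s_l$.

**Lemma 2.** *For fixed $\eta>0$ and all $j$ and $T$,*
$$
\lim_{\varepsilon\to0}\lim_{\xi\to0}\operatorname{err}_{X^{\setminus j}}(T)=E_j(Z(T)).
$$

*Proof.* The span of $X_T$ does not depend on $\xi>0$, and reconstructing the probes contributes $O(\xi^2)$ to the error. The inner limit is thus $E_j(\operatorname{span}X_T)$.

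The values of $p_l$ at $s_l$ distinct points span the same space as its Newton divided differences of orders $0,\dots,s_l-1$ at those points. As $\varepsilon\to0$, these differences converge to the coefficients $w_{l,1},\dots,w_{l,s_l}$. So $\operatorname{span}X_T$ is spanned by $k$ vectors that converge to the generators of $Z(T)$.

The images of those generators under $\pi_j$ are linearly independent. Indeed, the $\mathcal N$-components of the $w_{l,t}$ involved are independent, while the core images are independent and orthogonal to $\mathcal N$. The orthogonal projection onto $\pi_j\operatorname{span}X_T$ therefore converges to the one onto $\pi_jZ(T)$. $\square$

**Lemma 3.** *We have $E_j(Z(P_j))\le(1+o(1))\sigma_j/q$. On the other hand, $E_j(Z(T))\ge(1-o(1))\sigma_j$ if either*

*(i) $j=0$ and $T$ meets $D_0\cup P_1\cup\dots\cup P_b$, or*

*(ii) $j\ge1$ and $T$ meets $D\cup P_0$.*

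*Proof.* We start with the upper bound. Write $D_j=D$ for $j\ge1$. For $i\in D_j$, the vector $\pi_ja_i$ is one of the $\pi_j\hat w_{j,t}$, so it is within $\zeta_j$ of $\pi_jZ(P_j)$.

For each of the other $q$ indices, the list shifts $a_i$ by a vector of length $(1+o(1))\sqrt{\sigma_j}/q$. The image under $\pi_j$ of each shifted vector is within $k\zeta_j$ of $\pi_jZ(P_j)$. This includes the one left out of the list. By (3), its image is minus the sum of the images of the listed vectors, with the first vector excluded when $j\ge1$. Summing squared distances gives
$$
E_j(Z(P_j))\le b\zeta_j^2+q\big((1+o(1))\sqrt{\sigma_j}/q+k\zeta_j\big)^2=(1+o(1))\sigma_j/q .
$$

For (i), suppose first that $T$ meets some $P_l$ with $l\ge1$. The generator $w_{l,1}=\eta u+\eta^4h_{l,1}$ is orthogonal to $U_0$. Only $k-1$ generators remain, so Lemma 1(b) applies. Otherwise $T$ meets $D_0$ and uses probes only from $P_0$.

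- If $s_0\le b$, then $Q$ maps every generator to a core feature, and Lemma 1(a) applies.
- If $s_0>b$, then a core feature in $T\cap D_0$ has the same image under $Q$ as one of $w_{0,1},\dots,w_{0,b}$. Hence $\dim QZ(T)<k$, and Lemma 1(b) applies.

For (ii), Lemma 1(c) applies if $T$ meets $P_0$. Otherwise $s_0=0$ and $T$ meets $D$.

- If $s_l\le b$ for all $l$, then $\pi_jQ$ maps every generator to some $\pi_ja_i$, because $\eta u=\pi_ja_j$. Lemma 1(a) applies.
- If $s_l>b$ for some $l\ne j$, then the first $b$ vectors of list $l$ include both $\eta u$ and $a_j$. The two corresponding generators have the same image under $\pi_jQ$, so Lemma 1(b) applies.
- If $s_j>b$, then the images of $w_{j,1},\dots,w_{j,b}$ under $\pi_jQ$ are exactly the $\pi_ja_i$ with $i\in D$. A core feature in $T\cap D$ repeats one of them, so Lemma 1(b) applies. $\square$

*Completion of the proof.* Since $\alpha<q$, we can fix $\eta$ so small that $E_j(Z(T))>\alpha E_j(Z(P_j))$ for all pairs $(j,T)$ in cases (i) and (ii). There are finitely many such pairs. By Lemma 2, we can choose $\varepsilon$ and then $\xi$ so that each satisfies
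$$
\operatorname{err}_{X^{\setminus j}}(T)>\alpha\operatorname{err}_{X^{\setminus j}}(P_j)\ge\alpha\operatorname{OPT}_k(X^{\setminus j}).
$$
Thus an $\alpha$-approximate $T$ for $X$ avoids $D_0\cup P_1\cup\dots\cup P_b$. For $1\le j\le b$, an $\alpha$-approximate $T'$ for $X^{\setminus j}$ avoids $D\cup P_0$. Their intersection consists of core features outside $D_0\cup D$, so it has at most $\max\{0,k+1-2b\}$ elements. This is the stated bound. If $\alpha<k/2$, then $2b\ge k+1$ and the intersection is empty.

For larger $n$, replace the last row $x$ by $t=n-2k-1$ copies of $x/\sqrt t$. This preserves the Gram matrices of $X$ and of $X^{\setminus1},\dots,X^{\setminus b}$. A common rescaling puts all rows in the unit ball without changing any ratio. $\blacksquare$

## B Proof of Theorem 2

For a subspace $W$, let $Y/W$ be obtained by projecting every column of $Y$ onto $W^\perp$.

**Lemma 4.** *If $t=\dim W\le s\le\operatorname{rank}Y$, then $\mu_{s-t}^{Y/W}\preceq\mu_s^Y$.*

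*Proof.* Projecting out one direction lowers the rank by at most one. By induction along an orthonormal basis of $W$, it suffices to treat $t=1$.

Append a unit vector spanning $W$ as a new column $*$, and volume sample $s$ columns of the enlarged matrix. Given that $*$ is absent, the sample has law $\mu_s^Y$. Given that $*$ is present, the other columns have law $\mu_{s-1}^{Y/W}$. Both events have positive probability. By (F2), an increasing function of the original columns has no larger mean given presence than given absence. $\square$

**Lemma 5 (Repair by few swaps).** *Let $r<\operatorname{rank}Y$ and $\theta>1$, and let $\bar e$ be the mean of $\operatorname{err}_Y$ under $\mu_r^Y$. Let $\delta(J)$ be the distance from $J$ to the nearest $r$-set with error at most $\theta\bar e$. Then $\mu_r^Y(\delta\ge t)\le\theta^{-t}$ for all integers $t\ge0$. In particular, $\mathbb E\delta\le1/(\theta-1)$.*

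*Proof.* Write $V(J)=\det(Y_J^\top Y_J)$ and $\Delta_s=\sum_{|J|=s}V(J)$. The base-times-height formula for volumes gives
$$
V(J)\operatorname{err}_Y(J)=\sum_{i\notin J}V(J\cup\{i\}).\tag{6}
$$
Summing over $J$ shows that $\bar e\,\Delta_r=(r+1)\Delta_{r+1}$.

Let $\mathcal B_t=\{J:\delta(J)\ge t\}$. Fix $t\ge1$, and let $\mathcal C$ be the family of $(r+1)$-sets that contain a member of $\mathcal B_t$. Each such set has $r+1$ subsets of size $r$, and every member of $\mathcal B_t$ has error above $\theta\bar e$. By (6),
$$
(r+1)\sum_{L\in\mathcal C}V(L)\ \ge\ \sum_{J\in\mathcal B_t}V(J)\operatorname{err}_Y(J)\ \ge\ \theta\,\bar e\,\Delta_r\,\mu_r^Y(\mathcal B_t).
$$
Hence $\mu_{r+1}^Y(\mathcal C)\ge\theta\mu_r^Y(\mathcal B_t)$.

By (F3), couple $J\sim\mu_r^Y$ and $L\sim\mu_{r+1}^Y$ so that $J\subset L$. If $L\in\mathcal C$, then $J$ is within one swap of a member of $\mathcal B_t$, so $J\in\mathcal B_{t-1}$. Therefore
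$$
\mu_r^Y(\mathcal B_{t-1})\ge\mu_{r+1}^Y(\mathcal C)\ge\theta\,\mu_r^Y(\mathcal B_t).
$$
Iterating from $\mu_r^Y(\mathcal B_0)=1$ gives the tail bound, and summing it over $t\ge1$ gives the mean. $\square$

*Full-rank inputs.* Suppose that $X$ and $X^{\setminus j}$ both have full column rank. Regard the deleted row as a zero row. Let $(R,J)$ and $(R',J')$ be the sets chosen in Steps 1 and 2 on the two inputs.

Let $W$ be the span of $X_R$. Let $W'$ be the span of the $j$-th standard basis vector and the columns of $X^{\setminus j}$ in $R'$. Their dimensions are $k-r$ and $k-r+1$. Zero columns are never volume sampled, so $J\sim\mu_r^{X/W}$ and $J'\sim\mu_r^{X/W'}$. Lemma 4 and (F3) give
$$
\mu_r^{X/W}\preceq\mu_k^X\preceq\mu_{k+1}^X,\qquad \mu_r^{X/W'}\preceq\mu_{k+1}^X .
$$
Draw $L\sim\mu_{k+1}^X$, and then draw $J$ and $J'$ from these two couplings conditionally on $L$. Both are $r$-subsets of $L$, so $|J\cap J'|\ge2r-k-1$. Consequently
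$$
d(R\cup J,\ R'\cup J')\le2(k-r)+1.\tag{7}
$$

The matrix $Y$ in Step 2 has rank $m-k+r>r$. For every set $I$ of its columns, $\operatorname{err}_Y(I)=\operatorname{err}_X(R\cup I)$. By (F1),
$$
\bar e\le(r+1)\operatorname{err}_Y(O\setminus R)=(r+1)\operatorname{OPT}_k(X).
$$
Apply Lemma 5 with $\theta=\alpha/(r+1)$. If an $r$-set $I$ has $\operatorname{err}_Y(I)\le\theta\bar e$, then $R\cup I$ is $\alpha$-approximate. Step 3 therefore moves $R\cup J$ by at most $(r+1)/(\alpha-r-1)$ in expectation. The same holds for $X^{\setminus j}$. Combining these two moves with (7) proves the sensitivity bound. Accuracy holds by the definition of Step 3.

*General inputs.* Let $X_\tau$ be $X$ with the rows of $\sqrt\tau I_m$ appended. It has full column rank, even after an original row is deleted. All errors and Gram determinants are rational functions of $\tau$. Thus the chosen optimal set and the family of $\alpha$-approximate sets are constant for all sufficiently small $\tau>0$. The output probabilities are then bounded rational functions of $\tau$, so they converge as $\tau\downarrow0$.

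Moreover,
$$
\operatorname{err}_{X_\tau}(T)=\min_B\big(\|X-X_TB\|_F^2+\tau\|I_m-(I_m)_TB\|_F^2\big)\longrightarrow\operatorname{err}_X(T).
$$
The limit law is therefore supported on $\alpha$-approximate sets for $X$. Taking a convergent subsequence of the couplings preserves the sensitivity bound.

*Proof of (2).* The lower bound is Theorem 1, and it is trivial at $\alpha=k$. Any selector that returns an optimal set has sensitivity at most $k$. If $\alpha-\sqrt\alpha<1$, then $\alpha<3$, and the minimum on the right of (2) equals $k$.

Otherwise take $r+1=\lfloor\alpha-\sqrt\alpha\rfloor$. Then $x=\alpha-r-1$ lies in $[\sqrt\alpha,\sqrt\alpha+1)$, and the sensitivity bound equals
$$
2(k-\alpha)+1+2x+2\alpha/x\ \le\ 2(k-\alpha)+4\sqrt\alpha+3.\qquad\blacksquare
$$

## C Proof of Theorem 3

We use two standard Gaussian estimates.

- For $n\le m$, all singular values of an $n\times m$ standard Gaussian matrix are within $\sqrt n+t$ of $\sqrt m$, with probability at least $1-2e^{-t^2/2}$ [4].
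- A $k\times k$ standard Gaussian matrix $H$ satisfies $\Pr(\|H^{-1}\|\ge x)\le2.35\sqrt k/x$ [11].

By the first estimate, with probability $1-o(1)$,
$$
\tfrac m2\|c\|^2\le\|c^\top G\|^2\le2m\|c\|^2\qquad\text{for all }c\in\mathbb R^{K+1}.\tag{8}
$$
Write $[k]=\{1,\dots,k\}$, and let $G_{I,T}$ be the submatrix with rows $I$ and columns $T$.

*Step 1: the best subsets have small error.* Let $O_k$ index the $k$ entries of smallest magnitude in row $k+1$ of $G$. In each row, the expected number of entries of magnitude at most $K^{-3}$ is at least $K^2/2$. By a Chernoff bound, with probability $1-o(1)$ every row has at least $K$ such entries. In that case $\|G_{k+1,O_k}\|^2\le K^{-5}$ for all $k\le K$.

The matrix $H_k=G_{[k],O_k}$ is standard Gaussian, because $O_k$ depends only on row $k+1$. By the second estimate and a union bound, $\|H_k^{-1}\|\le K^2$ for all $k\le K$ with probability $1-O(K^{-1/2})$.

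Reconstruct $X$ from $X_{O_k}$ with the decoder $H_k^{-1}G_{[k],[m]}$. The first $k$ rows are recovered exactly. By (8), the squared residual in row $j>k$ is at most
$$
2m\eta^{2j}\big(1+\|G_{j,O_k}H_k^{-1}\|^2\big).
$$
The last squared norm is at most $1/K$ for $j=k+1$, and at most $2mK^4$ for every $j$. For large $K$, therefore,
$$
\operatorname{OPT}_k(X)\le2m\eta^{2k+2}\big(1+K^{-1}+2\eta^2(1+2mK^4)\big)\le3m\eta^{2k+2}.\tag{9}
$$

*Step 2: a bound for every subset.* For a $k$-set $T$, let $c\in\mathbb R^{k+1}$ be a unit vector with $c^\top G_{[k+1],T}=0$. It is almost surely unique up to sign. Put $\Gamma(T)=c_{k+1}^2$.

The vector $z=(\eta^{-1}c_1,\dots,\eta^{-k-1}c_{k+1},0,\dots,0)$ is orthogonal to the columns of $X_T$. It satisfies $\|z\|^2\le\eta^{-2k-2}(\Gamma(T)+\eta^2)$, and (8) gives $\|z^\top X\|^2\ge m/2$. Since $\operatorname{err}_X(T)\ge\|z^\top X\|^2/\|z\|^2$, inequality (9) implies
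$$
\frac{\operatorname{OPT}_k(X)}{\operatorname{err}_X(T)}\le6\big(\Gamma(T)+\eta^2\big).\tag{10}
$$

*Step 3: independence across budgets.* Here we work with the unconditioned law of $G$. Fix a deterministic sequence $T_1,\dots,T_K$ with $|T_k|=k$, not necessarily nested.

Multiply the first $k+1$ rows of $G$ on the left by an independent Haar orthogonal matrix. This preserves the law of $G$. It leaves $\Gamma(T_l)$ unchanged for every $l>k$, since it rotates only the first $k+1$ coordinates of the vector defining $\Gamma(T_l)$. Conditionally on the original $G$, it makes the vector defining $\Gamma(T_k)$ uniform on the unit sphere, up to sign.

Thus $\Gamma(T_k)$ is independent of $(\Gamma(T_l))_{l>k}$. As this holds for each $k$, all $K$ variables are independent. Also, $\Gamma(T_k)$ has the law of $\gamma_1^2/\|\gamma\|^2$ for a standard Gaussian $\gamma\in\mathbb R^{k+1}$. The length and direction of $\gamma$ are independent, so Jensen's inequality gives
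$$
\mathbb E\,e^{(k+1)\Gamma(T_k)/4}\le\mathbb E\,e^{\gamma_1^2/4}=\sqrt2 .
$$
By Markov's inequality, with $M$ the number of entering features in the sequence,
$$
\Pr\Big(\sum_{k=1}^K(k+1)\Gamma(T_k)\ge52M\ln K\Big)\le2^{K/2}K^{-13M}.\tag{11}
$$

*Step 4: a union bound over sequences.* A sequence is determined by the set of pairs $(k,i)$ with $i\in T_k\triangle T_{k-1}$. There are $2M-K$ such pairs, and $M\ge K$. At most $(Km)^{2M}=K^{12M}$ sequences therefore have a given value of $M$. The probability that the event in (11) occurs for some sequence is at most
$$
2^{K/2}\sum_{M\ge K}K^{-M}=o(1).
$$
With probability $1-o(1)$, then, (10) holds and no sequence satisfies the event in (11). Every sequence then obeys
$$
\sum_{k=1}^Kk\,\frac{\operatorname{OPT}_k(X)}{\operatorname{err}_X(T_k)}\le312\,M\ln K+6K^2\eta^2\le320\,M\ln K.\qquad\blacksquare
$$
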